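# Noisy-OR Models with Latent Mediators Require Exponentially Large Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyttinen, Eberhardt and Hoyer (2011) showed that single-variable experiments identify a noisy-OR causal model under arbitrary latent confounding, provided that no latent variable has an observed parent. We determine the exact cost of dropping this proviso. Suppose there are $n$ observed variables and $h$ latent mediators, and let $d=\min\{2^{h+1}-1,\,n-1\}$. A set of experiments identifies how each variable responds to the others if and only if, for every variable and every set of $d$ other variables, some experiment randomizes the set and observes the variable. For $h=0$ this is the known pair condition. With $\log_2 n$ mediators it requires every all-but-one experiment. Assuming strictly positive distributions lowers $d$ by at most one. We also show that distinguishing direct from indirect causes requires experiments of size $\Theta(2^h)$, and that indistinguishable models can make nearly opposite predictions.

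## 1 INTRODUCTION

An experimenter can usually manipulate only a few variables at once, yet may want to predict the result of manipulating many. Under latent confounding this is impossible in general, and even the causal graph can remain undetermined until many variables are randomized together (Eberhardt, 2013). It is therefore useful to know which parametric assumptions make small experiments sufficient.

For linear models the answer is the *pair condition*: for each ordered pair of variables, some experiment should randomize the first and observe the second (Hyttinen et al., 2012). Hyttinen et al. (2011) proved that this condition, with passive observational data, also identifies binary noisy-OR models whose disturbances are arbitrarily dependent. Later work obtained joint effects from single-variable experiments under additive Gaussian noise (Saengkyongam and Silva, 2020) and additive outcome mechanisms (Kekić et al., 2025). Noisy-OR networks with latent roots have also been learned from passive data (Halpern and Sontag, 2013).

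Dependent disturbances account for latent variables that have no observed ancestors. They do not account for *latent mediators*, which are themselves influenced by observed variables. In a linear model this distinction is immaterial, since substituting out a mediator leaves a linear model. One might hope that the noisy-OR theorem extends in the same way.

A small example shows otherwise. Let $X_1,X_2,X_3$ be off unless an experiment turns them on, and let each activate a latent variable $L$ with probability $3/4$. In one model, $L$ activates $Y$ with probability $14/15$. In another, it does so with probability $8/15$, and each $X_i$ also activates $Y$ directly with probability $1/2$. When $t$ of the $X_i$ are on, the two probabilities of $Y=0$ are

$$\frac{1+14\cdot4^{-t}}{15}\qquad\text{and}\qquad 2^{-t}\,\frac{7+8\cdot4^{-t}}{15}.$$

Both equal $1,\ 3/10,\ 1/8$ at $t=0,1,2$. At $t=3$ they are $26/320$ and $19/320$. Thus one mediator can make a three-variable experiment necessary.

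We show that the required sizes continue $1,3,7,15,\dots$ as mediators are added, and we characterize all sets of experiments that identify how each variable responds to the others. To our knowledge, no such condition was known for confounded noisy-OR models with even one latent mediator.

The growth arises because $h$ mediators produce a mixture of $2^h$ product functions. Our threshold has the same form as the classical requirement of $2K-1$ trials for a mixture of $K$ binomials (Teicher, 1963). The upper bound builds on a dimension argument for mixtures of products (Gordon and Schulman, 2021; see also Chen and Moitra, 2019). Those results do not apply directly, because confounding makes the observed mixture weights depend on the input, and the inputs may cause one another in an unknown order.

Section 2 defines the model. Section 3 gives a sufficient condition for identification, and Section 4 proves it necessary. Section 5 treats the causal graph, Section 6 the size of the prediction error, and Section 7 negative causes.

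## 2 NOISY-OR MODEL WITH LATENT MEDIATORS

Let $O=\{1,\dots,n\}$, with $n\ge2$, index the observed variables, and let $\mathcal L$ index the latent ones. Given a directed acyclic graph on $O\cup\mathcal L$, each binary variable satisfies

$$X_v:=E_v\vee\bigvee_{u\in\mathrm{Pa}(v)}(B_{uv}\wedge X_u).\tag{1}$$

A link is *live* if $B_{uv}=1$ and *dead* otherwise. We write $q_{uv}=P(B_{uv}=0)$, with $q_{uv}=1$ for non-edges.

**Definition 1** *The class $\mathcal M(n,h)$ consists of the models (1) with $|\mathcal L|\le h$ in which the links have probabilities in $(0,1)$, are mutually independent, and are independent of the disturbances $E$. The joint distribution of $E$ is arbitrary. A model is* positive *if every value of $E$ has positive probability.*

Latent variables without observed ancestors can be absorbed into $E$, so they do not count towards $h$. The class $\mathcal M(n,0)$ is that of Hyttinen et al. (2011).

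An *experiment* $I\subseteq O$ replaces the variables $X_I$ by independent fair coins and reveals the distribution of $X_O$. Its *size* is $|I|$, and $I=\emptyset$ is passive observation. Equivalently, it reveals

$$P_I(x)=P(X_{O\setminus I}=x_{O\setminus I}\mid X_I=x_I\parallel X_I),\qquad x\in\{0,1\}^O,$$

where double bars mark the randomized variables. A set of experiments *identifies* a quantity if any two models in the class that agree on those experiments agree on the quantity.

The *mechanism* of $X_j$ is the function that gives the probability of $X_j=0$ when all other observed variables are set to specified values. We call $X_i$ a *direct cause* of $X_j$ if this function depends on $x_i$. For $h=0$ the mechanism is $P(E_j=0)\prod_iq_{ij}^{x_i}$, which determines the links into $j$ whenever $P(E_j=0)>0$.

**Definition 2** *For $1\le d\le n-1$, a set of experiments satisfies the* $d$-condition *if, for every $j\in O$ and every $A\subseteq O\setminus\{j\}$ of size $d$, it contains an experiment $I$ with $A\subseteq I$ and $j\notin I$.*

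The $1$-condition is the pair condition.

All experiments can be described by one matrix. Given $x\in\{0,1\}^O$, substitute $x$ for the observed variables on the right-hand sides of (1), and evaluate the latent variables in causal order. Let $F_j(x)$ be the resulting right-hand side for $j\in O$, and put $K(x,y)=P(F(x)=y)$. By acyclicity, setting $X_I=x_I$ produces the outcome $x$ exactly when $F_j(x)=x_j$ for all $j\notin I$. Hence

$$P_I(x)=\sum_{y:\ y_{O\setminus I}=x_{O\setminus I}}K(x,y).\tag{2}$$

By inclusion–exclusion over $I$, two models agree on all experiments of size at most $k$ if and only if their matrices agree at all pairs $(x,y)$ of Hamming distance at most $k$.

For $S\subseteq O$, let $Z_S(x)=P(F_S(x)=0)$. The mechanism of $X_j$ is $Z_{\{j\}}$. If the zero coordinates of $y$ form the set $S$, then

$$K(x,y)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}Z_{S'}(x).\tag{3}$$

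For $T\subseteq O\cup\mathcal L$, define

$$a(T)=P(E_T=0),\qquad \varphi_T(x)=\prod_{i\in O}\prod_{v\in T}q_{iv}^{x_i}.$$

The numbers $a(T)$ determine the distribution of $E$ by the same inversion as in (3). In a positive model, every sufficiently small change of the $a(T)$ with $T\ne\emptyset$ therefore gives another positive model.

Let $R_S$ be the random set of latent variables that reach $S$ along a path of live links whose interior vertices are latent. Then $F_S(x)=0$ exactly when the disturbances on $S\cup R_S$ vanish and all links from $\{i:x_i=1\}$ into $S\cup R_S$ are dead. Since $R_S$ depends only on links leaving latent variables,

$$Z_S(x)=\sum_{H\subseteq\mathcal L}P(R_S=H)\,a(S\cup H)\,\varphi_{S\cup H}(x).\tag{4}$$

Thus $Z_S$ is a combination of at most $2^h$ *product functions*, meaning functions $\prod_i\lambda_i^{x_i}$ with all $\lambda_i>0$.

## 3 IDENTIFIABILITY

From now on, put

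$$N=2^{h+1}-1,\qquad d=\min\{N,n-1\}.$$

We show that the $d$-condition identifies the mechanisms, and that the experiments of size at most $d$ together determine all other experiments. The argument has four steps. We prove a statement about product functions, find a causal order shared by two competing models, compare their mechanisms, and finally compare their matrices $K$.

**Step 1.** Call a signed measure on $\{0,1\}^n$ *fair at $t$* if its marginal on $(x_1,\dots,x_t)$ does not depend on $x_t$. Given product functions $\psi_1,\dots,\psi_s$, we construct a set $A$ of at most $s-1$ coordinates with the following property. Whenever signed measures $\mu_1,\dots,\mu_s$ are fair at every $t\in A$,

$$\sum_r\mu_r(x)\psi_r(x)\equiv0\quad\Longrightarrow\quad\sum_r\mu_r(\{0,1\}^n)\,\psi_r(x)\equiv0.\tag{5}$$

Write $(\psi_1(x),\dots,\psi_s(x))=\prod_i\lambda_i^{x_i}$, where $\lambda_i\in\mathbb R^s_{>0}$ and vectors are multiplied coordinatewise. Define

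$$W_n=\operatorname{span}\{(1,\dots,1)\},\qquad W_{t-1}=W_t+\lambda_tW_t,\qquad A=\{t:W_{t-1}\ne W_t\}.$$

The dimension increases at each element of $A$, so $|A|\le s-1$. A coordinate on which no $\psi_r$ depends does not belong to $A$.

Let $\mu^t(x_1,\dots,x_t)\in\mathbb R^s$ be the vector of marginals. We prove by downward induction on $t$ that

$$\Big\langle w\prod_{i\le t}\lambda_i^{x_i},\ \mu^t(x_1,\dots,x_t)\Big\rangle=0\quad\text{for all }w\in W_t\text{ and all }x_1,\dots,x_t.\tag{6}$$

For $t=n$ this is the hypothesis of (5). Assume that it holds at $t$.

- If $t\notin A$, then $\lambda_tW_t\subseteq W_t$. Multiplication by $\lambda_t$ is injective, so $\lambda_tW_t=W_t=W_{t-1}$. We may therefore drop the factor $\lambda_t^{x_t}$ from (6). Summing over $x_t$ gives (6) at $t-1$.
- If $t\in A$, fairness gives $\mu^t(x_1,\dots,x_t)=\frac12\mu^{t-1}(x_1,\dots,x_{t-1})$. Taking $x_t=0$ gives the required equation for $w\in W_t$, and taking $x_t=1$ gives it for $w\in\lambda_tW_t$. These two spaces span $W_{t-1}$.

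The space $W_0$ contains every vector $\prod_i\lambda_i^{x_i}$, so (6) at $t=0$ proves (5).

In particular, *a linear combination $\sum_rc_r\psi_r$ that vanishes within distance $s-1$ of a point $y$ vanishes everywhere.* To see this, let $\mu_r$ be $c_r$ times the uniform distribution on the points that agree with $y$ outside $A$.

**Step 2.** Consider two models that agree on a set of experiments satisfying the $d$-condition, and hence the pair condition. Call a value of $(B,E)$ *possible* if it has positive probability. Making links dead in a possible value gives another possible value.

Within either model, write $i\Rightarrow j$ if $F_j$ depends on $x_i$ for some possible value of $(B,E)$. This relation is acyclic, since it is contained in the ancestor relation.

Suppose $i\Rightarrow j$. Some possible value then has a live path from $i$ to $j$ with latent interior and zero disturbances at all vertices after $i$. Make all other links dead. For this possible value, $X_j=X_i$ in every experiment that randomizes $i$ and observes $j$. For every other value of $(B,E)$, and every setting of the other coins, $X_j$ is nondecreasing in $X_i$. Hence $X_j$ and $X_i$ are dependent in every such experiment.

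Conversely, if no $\Rightarrow$-path leads from $i$ to $j$, then $X_j$ is computed without using the coin $X_i$, and the two are independent.

By the pair condition, every $\Rightarrow$-edge of the second model therefore corresponds to a $\Rightarrow$-path of the first. Any topological order for the first relation is also one for the second. We index the observed variables in this common order.

**Step 3.** Fix $j$ and an experiment $I$ with $j\notin I$. Like Hyttinen et al. (2011), we exploit the factorization of a noisy-OR on the event that its output is zero.

Work first in one model, and let $H$ range over the sets with $P(R_{\{j\}}=H)>0$. These sets consist of ancestors of $j$, so $\varphi_{H\cup\{j\}}$ does not depend on $x_j$. Let $C_H$ be the set of links from observed variables into $H\cup\{j\}$. Let $X^H$ be the observed outcome of the experiment when the links in $C_H$ are forced to be dead. Define

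$$\mu_H(x)=P\big(R_{\{j\}}=H,\ E_{H\cup\{j\}}=0,\ X^H=x\big).\tag{7}$$

Let $D$ be the event that all links in $C_H$ leaving $\{i:x_i=1\}$ are dead. On $D$, forcing $C_H$ to be dead does not change $F(x)$, so $X_O=x$ if and only if $X^H=x$. By the description of $F_j(x)=0$ preceding (4), the event $\{R_{\{j\}}=H,\ X_O=x,\ X_j=0\}$ is thus the intersection of $D$ with the event in (7).

These two events are independent, because the event in (7) does not involve the links $C_H$. Since $P(D)=\varphi_{H\cup\{j\}}(x)$,

$$P(X_O=x,\ X_j=0\parallel X_I)=\sum_H\mu_H(x)\,\varphi_{H\cup\{j\}}(x).\tag{8}$$

The total mass of $\mu_H$ is $P(R_{\{j\}}=H)\,a(H\cup\{j\})$, which is its coefficient in (4).

Moreover, $\mu_H$ is fair at each $t\in I$. Indeed, forcing links to be dead preserves possibility. By Step 2, the coordinates of $X^H$ before $t$ therefore depend only on $(B,E)$ and on coins before $t$. The coordinate $X^H_t$ is an independent fair coin.

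Now apply Step 1 to the functions $\varphi_{H\cup\{j\}}$ of both models. There are at most $2^{h+1}$ of them, and they do not depend on $I$. We obtain a set $A\subseteq O\setminus\{j\}$ of size at most $d$. The $d$-condition supplies an experiment $I\supseteq A$ with $j\notin I$. Subtracting the two versions of (8) for this experiment gives the hypothesis of (5). Its conclusion, by (4), is that the two mechanisms of $X_j$ are equal.

**Step 4.** Suppose that two models agree on all experiments of size at most $d$. If $d=n-1$, they agree on every experiment, since $I=O$ carries no information. Otherwise $d=N$.

Use primes for the second model. If $K\ne K'$, choose a maximal set $S$ with $Z_S\ne Z'_S$, and let $y$ have zero set $S$. By (3),

$$K(x,y)-K'(x,y)=Z_S(x)-Z'_S(x)\quad\text{for all }x.$$

The left side vanishes within distance $N$ of $y$. The right side is a combination of at most $N+1$ product functions, by (4). Step 1 shows that it vanishes everywhere, a contradiction.

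The four steps prove the following.

**Theorem 1** *In $\mathcal M(n,h)$:*

*(a) every set of experiments satisfying the $d$-condition identifies all mechanisms;*

*(b) the experiments of size at most $d$ together identify the distributions of all experiments.*

## 4 NECESSITY

Fix an observed variable $Y=X_j$ and a set $A\subseteq O\setminus\{j\}$ of size $m$, where $1\le m\le d$. We construct two models that can be distinguished only by randomizing all of $A$ while observing $Y$. One model will supply the even terms of a polynomial, and the other its odd terms.

**Step 1.** Both models have latent variables $L_1,\dots,L_h$. For each $i\in A$ and each $l$, the link $X_i\to L_l$ is dead with probability $2^{-2^l}$. Each link $L_l\to Y$ is live with probability $p$. The second model also has links $X_i\to Y$ of probability $1/2$ for all $i\in A$.

The remaining observed variables are isolated and have independent fair disturbances. The distribution of $E_A$ is the same in both models. Note that $F_A(x)=E_A$.

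Let $|x_A|$ be the number of ones in $x_A$, and put

$$u=2^{-|x_A|},\qquad\tau(H)=\sum_{L_l\in H}2^l,\qquad\pi(H)=p^{|H|}(1-p)^{h-|H|}.$$

Applying (4) conditionally on $E_A=e$ gives, in the first model,

$$P(F_Y(x)=0\mid E_A=e)=\sum_H\pi(H)\,P(E_{H\cup\{Y\}}=0\mid E_A=e)\,u^{\tau(H)}.\tag{9}$$

The exponents run through $0,2,\dots,N-1$, each exactly once. The second model has an extra factor $u$, so its exponents are $1,3,\dots,N$.

**Step 2.** Any finite collection of strictly positive vectors $(c_H)_{H\subseteq\mathcal L}$ can be realized as coefficients in (9), up to one common positive factor.

Put $\rho=(1-p)/p$. Conditionally on $E_A=e$, consider the event that $E_Y=0$ and the latent disturbances vanish exactly on $H$. Give it probability

$$\gamma\sum_{H'\supseteq H}(-1)^{|H'\setminus H|}\rho^{|H'|}c_{H'}=\gamma\rho^{|H|}\big(c_H+O(\rho)\big).$$

For $p$ close enough to $1$, these numbers are positive for every vector in the collection. Their sum over $H$ is $\gamma c_\emptyset$, which is less than $1$ for a small common $\gamma>0$. Spread the remaining probability uniformly over the configurations with $E_Y=1$.

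Inclusion–exclusion gives $P(E_{H\cup\{Y\}}=0\mid E_A=e)=\gamma\rho^{|H|}c_H$. The coefficient in (9) is therefore $\kappa c_H$, where $\kappa=\gamma(1-p)^h$.

**Step 3.** For $1\le k\le N$, let

$$Q_k(u)=(1-u)^{N-k}\prod_{s=0}^{k-1}(1-2^su).$$

This is a product of $N$ factors $1-\alpha u$ with $\alpha>0$. Its even coefficients are thus strictly positive and its odd coefficients strictly negative. For integers $t\ge0$, we have $Q_k(2^{-t})=0$ exactly when $t<k$.

Using Step 2, give the even coefficients to the first model and the absolute values of the odd coefficients to the second. The difference between the two versions of (9) is then $\kappa Q_k(u)$. We may choose $k$ separately for each $e$, and we choose as follows.

- For $e=0$, take $k=m$.
- If $m<N$, let $E_A$ be uniform and take $k=m+1$ for every $e\ne0$. Both models are then positive.
- If $m=N$, let $E_A=0$ with probability one.

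In either case, $K(x,y)$ and $K'(x,y)$ can differ only when $x_A$ is all ones and $y_A$ is all zeros.

If $A\not\subseteq I$, no such pair occurs in (2). If $j\in I$, the sum (2) depends only on the distribution of $F_{O\setminus\{j\}}(x)$, which the models share. The models therefore agree on both kinds of experiment. However, when $x_A$ is all ones their mechanisms for $Y$ differ by

$$\kappa\,P(E_A=0)\,Q_m(2^{-m})\ne0.$$

Taking $m=d$ gives the converse of Theorem 1. Taking $m=\min\{N-1,n-1\}$ gives positive counterexamples.

**Theorem 2** *Let $d=\min\{2^{h+1}-1,n-1\}$. In $\mathcal M(n,h)$:*

*(a) a set of experiments identifies all mechanisms if and only if it satisfies the $d$-condition;*

*(b) the experiments of size at most $k$ identify the distributions of all experiments if and only if $k\ge d$.*

*For $h\ge1$, both necessity statements hold among positive models with $d$ replaced by $\min\{2^{h+1}-2,n-1\}$.*

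Once $2^{h+1}\ge n$, the condition demands all $n$ all-but-one experiments. These reveal the mechanisms without any parametric assumption. Choosing smaller experiments adaptively cannot help, since the two models agree on every one of them.

The theorem also governs the number of experiments. Associate with each variable the set of experiments that leave it unrandomized. The $d$-condition says that none of these $n$ sets is contained in the union of $d$ others. In other words, they form a *$d$-cover-free family* (Kautz and Singleton, 1964).

There are absolute constants $c,C>0$ such that, for $d\ge2$ and $n$ sufficiently large in terms of $d$, the smallest ground set of such a family has size between $cd^2\log n/\log d$ and $Cd^2\log n$ (D'yachkov and Rykov, 1982; Du and Hwang, 2000). This gives:

**Corollary 1** *For each $h\ge1$ and all sufficiently large $n$, the smallest set of experiments that identifies all mechanisms in $\mathcal M(n,h)$ has size $\Omega(4^hh^{-1}\log n)$ and $O(4^h\log n)$, with absolute implied constants.*

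## 5 DIRECT AND INDIRECT CAUSES

The models of Section 4 have different mechanisms, but for $h\ge1$ they have the same direct causes. We now show that asking only for the direct causes saves at most a constant factor in the size of the experiments.

Consider observed variables $X_0,X_1,\dots,X_m,Y$ and latent variables $M,L_1,\dots,L_{h-1}$, arranged in layers:

$$X_0\ \to\ M\ \to\ \{X_1,\dots,X_m\}\ \to\ \{L_1,\dots,L_{h-1}\}\ \to\ Y.$$

The edge $X_0\to M$ and all edges $M\to X_i$ and $L_l\to Y$ are present. The edges $X_i\to L_l$ will be specified in Step 3. Start with any positive model on this graph. In it, $X_0$ is not a direct cause of $Y$. We add a link $X_0\to Y$ that is dead with probability $\theta$, and conceal it by changing the disturbances.

**Step 1.** Write $\xi=(x_1,\dots,x_m)$. Let $V$ be the span of the functions $\varphi_H(\xi)$ for $H\subseteq\{L_1,\dots,L_{h-1}\}$. We keep the distribution of $E_0=F_0(x)$ fixed and work conditionally on each value $E_0=e$.

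For $S\subseteq\{1,\dots,m\}$, equation (4) becomes

$$Z_{S\cup\{Y\}}(x)=\theta^{x_0}\big[\sigma_Sf_S(\xi)+(1-\sigma_S)\,q_{0M}^{x_0}\,g_S(\xi)\big],\tag{10}$$

where $\sigma_S=\prod_{i\in S}q_{Mi}$ and

$$f_S=\sum_H\pi(H)\,a(S\cup H\cup\{Y\})\,\varphi_H,\qquad g_S=\sum_H\pi(H)\,a(S\cup H\cup\{M,Y\})\,\varphi_H.$$

Here $\pi(H)=P(R_{\{Y\}}=H)>0$, and the original model has $\theta=1$.

The arguments of $a$ in these sums are all distinct, and all contain $Y$. By positivity, we can therefore replace the functions $f_S,g_S$ by any sufficiently close elements of $V$. The result is a positive model with the same joint distribution of the disturbances other than $E_Y$.

**Step 2.** Suppose that a map $\xi\mapsto\xi^*$ on $\{0,1\}^m$ has two properties:

1. The distance between $\xi$ and $\xi^*$ is always at least $r$.
2. For every $S$, the space $V$ is closed under multiplication by the function $\xi\mapsto\mathbf 1[\xi^*_S=0]$.

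For $\theta<1$, we choose new functions $f'_S,g'_S$ so that

$$Z'_{S\cup\{Y\}}(x)=Z_{S\cup\{Y\}}(x)+(\theta^{x_0-e}-1)\,f_\emptyset(\xi)\,\mathbf 1[\xi^*_S=0].\tag{11}$$

Unprimed quantities refer to the original model. For $S=\emptyset$ we have $\sigma_S=1$, and we take $f'_\emptyset=\theta^{-e}f_\emptyset$ and $g'_\emptyset=g_\emptyset$.

For $S\ne\emptyset$, the cases $x_0=0,1$ of (11) are two linear equations for $f'_S,g'_S$, with right-hand sides in $V$. By (10), their determinant is

$$\theta\,\sigma_S(1-\sigma_S)(q_{0M}-1)\ne0.$$

The solution lies in $V$ and tends to $(f_S,g_S)$ as $\theta\to1$. By Step 1, it defines a positive model when $\theta$ is close to $1$.

Write $\eta=(y_1,\dots,y_m)$. Inverting (11) over $S$ shows that the conditional probability of $F_{\{1,\dots,m\}}(x)=\eta$ and $F_Y(x)=0$ changes by

$$(\theta^{x_0-e}-1)\,f_\emptyset(\xi)\,\mathbf 1[\eta=\xi^*].$$

The change for $F_Y(x)=1$ is the negative of this, because the distribution of the other responses is unchanged. Hence $K$ changes only where $y_0\ne x_0$ and $\eta=\xi^*$. Such pairs have distance at least $r+1$, so the models agree on all experiments of size at most $r$.

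The new mechanism of $Y$ is $\theta^{x_0}$ times a positive function of $\xi$. Thus $X_0$ has become a direct cause of $Y$.

**Step 3.** We apply the construction in two ways.

First, let $m=2^{h-1}-1$, and include every link $X_i\to L_l$, dead with probability $2^{-2^l}$. Then $\varphi_H(\xi)=(2^{-\tau(H)})^{|\xi|}$, with $m+1$ distinct bases. By the Vandermonde determinant, $V$ consists of all functions of $|\xi|$. Let $\xi^*$ be all zeros when $|\xi|>m/2$, and all ones otherwise. Both properties hold with $r=2^{h-2}$. Isolated variables can be added to reach any $n\ge m+2$.

Second, let $m=h-1$, and include only the links $X_i\to L_i$, with arbitrary probabilities in $(0,1)$. The functions $\varphi_H$ form the tensor product of the bases $\{1,q_{iL_i}^{x_i}\}$, so $V$ contains every function of $\xi$. Let $\xi^*$ be the complement of $\xi$. Then $r=m=n-2$.

**Theorem 3** *(a) For $h\ge2$ and $n\ge2^{h-1}+1$, there are two positive models in $\mathcal M(n,h)$ that have different direct causes and agree on all experiments of size at most $2^{h-2}$.*

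*(b) For every $n\ge3$, there is a graph with $n$ observed and $n-1$ latent variables with the following property. Every positive model on it agrees, on all experiments of size at most $n-2$, with a positive model in $\mathcal M(n,n-1)$ that has an additional direct cause.*

In the range of part (a), Theorem 1 shows that the size needed to identify direct causes is $\Theta(2^h)$. Part (b) shows that failure does not require a coincidence among the parameters of the true model. For $n=3$, it restores the ambiguity between a chain and a triangle that motivated Hyttinen et al. (2011, Figure 2), now within the noisy-OR family.

## 6 SIZE OF THE AMBIGUITY

The preceding pairs of models may be numerically close. We now construct a pair with nearly opposite predictions, still using only logarithmically many mediators. Fix $k\ge1$ and $\varepsilon\in(0,1/2)$.

**Step 1.** Put $\beta=1/(4k^2)$ and $\lambda=1-\beta$. Let $J=2^{h-1}$ be the smallest power of two with $J\ge1+\beta^{-1}\ln(1/\beta)$. Then $\lambda^{J-1}\le\beta$, so every point of $[0,1]$ is within $\beta$ of the grid $1,\lambda,\dots,\lambda^{J-1}$.

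Markov's inequality states that a polynomial $Q$ of degree at most $k$ satisfies $\|Q'\|\le2k^2\|Q\|$ in the supremum norm on $[0,1]$. We use the discretization argument of Ehlich and Zeller (1964). Comparison with the nearest grid point gives $\|Q\|\le\max_{0\le s<J}|Q(\lambda^s)|+\|Q\|/2$, and hence

$$\|Q'\|\le4k^2\max_{0\le s<J}|Q(\lambda^s)|.\tag{12}$$

**Step 2.** Take observed variables $X_1,\dots,X_m,Y$ with zero disturbances. Take latent variables $L_1,\dots,L_{h-1},G$ with independent fair disturbances. Each link $X_i\to L_l$ is dead with probability $\lambda^{2^{l-1}}$. Each link $L_l\to G$ is live with probability $1/2$, and $G\to Y$ is live with probability $\varepsilon$.

By (4), when $t$ of the $X_i$ are on, the probability of $Y=0$ is

$$f(t)=1-\varepsilon+\frac{\varepsilon}{J}\sum_Ha(H\cup\{G\})\,z_H^t=\int z^t\,d\nu(z).$$

Here $H$ ranges over the subsets of $\{L_1,\dots,L_{h-1}\}$, the points $z_H=\lambda^{\tau(H)/2}$ run through the grid, and $\nu$ is a nonnegative measure on $[0,1]$ of mass at most one.

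Put $\delta=\varepsilon/(8k^2J^2)$. Our first model adds links $X_i\to Y$ of probability $\delta$. Its probability of $Y=0$ is $(1-\delta)^tf(t)$.

**Step 3.** Our second model adds no links and instead changes the latent disturbances. On polynomials of degree at most $k$, define

$$\Lambda(Q)=\int\big[Q((1-\delta)z)-Q(z)\big]\,d\nu(z).$$

By (12), $|\Lambda(Q)|\le4k^2\delta\max_H|Q(z_H)|$. The Hahn–Banach theorem therefore gives weights $w_H$ with

$$\Lambda(Q)=\sum_Hw_HQ(z_H),\qquad\sum_H|w_H|\le4k^2\delta.$$

In the distribution of the latent disturbances, add $Jw_H/\varepsilon$ to $a(H\cup\{G\})$ and leave $a(H)$ unchanged, for every $H$. Each configuration originally had probability $1/(2J)$. By inclusion–exclusion, this changes by at most $4k^2\delta J/\varepsilon=1/(2J)$, so we again have a probability distribution.

For $t\le k$, the probability of $Y=0$ becomes $f(t)+\Lambda(z^t)=(1-\delta)^tf(t)$. An experiment of size at most $k$ turns on at most $k$ of the $X_i$, so the two models agree on it.

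Finally, take $m=\lceil\delta^{-1}\ln(1/\varepsilon)\rceil$ and turn on every $X_i$. In the first model, $Y=0$ has probability at most $(1-\delta)^m\le\varepsilon$. In the second, $Y=1$ requires the link $G\to Y$ to be live, so it has probability at most $\varepsilon$.

**Theorem 4** *Fix $\varepsilon\in(0,1/2)$. For every $k\ge1$, there are two models with $O(k^6\log^2(2k))$ observed variables and $O(\log(2k))$ latent variables that agree on all experiments of size at most $k$. Under one joint intervention, an observed variable is on with probability at least $1-\varepsilon$ in the first model and at most $\varepsilon$ in the second.*

## 7 NEGATIVE CAUSES

Hyttinen et al. (2011) also allow a parent to enter (1) negated. This enlarges the model class, so all our lower bounds remain valid.

Theorem 1(b) remains valid too. To compute $Z_S(x)$, condition on the disturbances and sum over the values of the latent variables. Each latent variable $v$ contributes a factor $\alpha\psi_v(x)$ or $1-\alpha\psi_v(x)$, and each $j\in S$ contributes a factor $\alpha\psi_j(x)$. The constants $\alpha$ do not depend on $x$. Each $\psi_v$ is a product function determined by the links from observed parents of $v$, since $q^{1-x_i}=q\,(1/q)^{x_i}$.

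Expanding again writes $Z_S$ as a combination of at most $2^h$ product functions. This is all that Step 4 of Section 3 needs from (4), so the exact threshold of Theorem 2(b) holds with negative causes. We do not claim Theorem 1(a) in this setting, because our construction of a common causal order uses monotonicity.

## 8 CONCLUSION

Small experiments can overcome arbitrary confounding in a noisy-OR model, but each latent mediator roughly doubles the size they must have. The pair condition is the first of a sequence of cover-free conditions, and after about $\log_2n$ mediators this sequence reaches the all-but-one design. Like the original theorem, our characterization makes no faithfulness or genericity assumption.

Two questions remain. For positive models, our bounds leave a gap of one in the required size. Also, our exponential lower bounds use equal probabilities on many links. For generic link probabilities, Theorem 3(b) shows that experiments of size $h$ can be necessary, and we do not know whether size $O(h)$ always suffices.

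### References

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC 2019*.

Du, D.-Z. and Hwang, F. K. (2000). *Combinatorial Group Testing and Its Applications*, 2nd edition. World Scientific.

D'yachkov, A. G. and Rykov, V. V. (1982). Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 18(3):7–13.

Eberhardt, F. (2013). Experimental indistinguishability of causal structures. *Philosophy of Science*, 80(5):684–696.

Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44.

Gordon, S. L. and Schulman, L. J. (2021). Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688.

Halpern, Y. and Sontag, D. (2013). Unsupervised learning of noisy-or Bayesian networks. In *UAI 2013*.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2011). Noisy-OR models with latent confounding. In *UAI 2011*. arXiv:1202.3735.

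Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377.

Kekić, A., Garrido Mejia, S. H., and Schölkopf, B. (2025). Learning joint interventional effects from single-variable interventions in additive models. In *ICML 2025*.

Saengkyongam, S. and Silva, R. (2020). Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI 2020*.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34(4):1265–1269.
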